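# Universal Optimality of Multivariate Noise Distributions for $f$-Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

For a scalar statistic, the canonical noise distribution (CND) of a tradeoff function $f$ is nearly the best $f$-differentially private ($f$-DP) noise for all losses at once. We determine how much of this property survives in $\mathbb R^d$. Let $\kappa$ be the least factor such that a single $f$-DP noise, shrunk by $\kappa$, beats every $f$-DP noise under every convex loss. For every $f$ with total variation bounded away from one, every dimension, and every $\ell_s$ sensitivity, we compute $\kappa$ up to constants from the moments of the scalar CND, and we construct a noise attaining it. For an arbitrary norm, $\kappa$ lies between the maximum and the product of two quantities, which measure how far the norm is from Euclidean and how far $f$ is from Gaussian. Hence $\kappa$ stays bounded as $d$ grows if and only if the norms are uniformly equivalent to Euclidean ones and $f$ lies between two Gaussian tradeoff functions. Under $(\epsilon,\delta)$-DP, $\kappa$ is at least of order $d^{1/4}$ for every norm. The main tool is a dimension-free theorem which reduces all convex losses to one-dimensional marginals.

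## 1 Introduction

Differential privacy (DP) [Dwork et al., 2006] is most often achieved by adding noise to a statistic. In the $f$-DP framework of Dong et al. [2022], the guarantee is a *tradeoff function* $f$, which limits every test between adjacent databases. Once $f$ and the sensitivity norm are fixed, the curator must choose a noise distribution, usually without knowing how its users will measure error.

For scalar statistics there is a good default. Awan and Vadhan [2023] attach to each $f$ a *canonical noise distribution* (CND) whose privacy curve is exactly $f$. Awan and Ramasethu [2023] show that, up to an additive $1/2$, no $f$-DP noise is more concentrated.

Awan and Dong [2022] extended the definition to $\mathbb R^d$. They found that Gaussian DP (GDP) has multivariate CNDs for every norm while pure DP has none, and read this as evidence in favor of GDP. They asked for constructions for arbitrary tradeoff/norm pairs, and about the merits of such noise. Their definition requires tightness in only one direction, so it does not control accuracy: $N(0,\operatorname{diag}(1,10^6))$ is a CND for $1$-GDP under $\ell_2$ sensitivity. We therefore start from the optimality of the scalar CND, and ask:

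> 1. How close to optimal can one multivariate noise be for all losses at once?
> 2. Which noise achieves this?

**Our Contributions** We answer the first question through the *universality factor* $\kappa$ of Definition 2.2. Let $q(p)$ denote the order of the $L_p$ norm of the scalar CND of $f$. Our main result is that for all $1\le s\le\infty$,

$$\kappa(f,\ell_s^d)\asymp\frac{\sup_{1\le r\le d}\ q(r)\,(d/r)^{\max\{1/s,\,1/2\}}}{\inf_{1\le p\le d}\ q(p)\,(d/p)^{\min\{1/s,\,1/2\}}}.$$

This order is attained by a $K$-norm mechanism followed by a rejection step built from $f$. For general norms we show that, up to constants, GDP minimizes $\kappa$ for every norm, and the Euclidean norm minimizes $\kappa$ for every $f$. Only the two together give a dimension-free factor. This turns the case for GDP made by Awan and Dong into a characterization in terms of accuracy.

These results rest on a criterion valid for every tradeoff/norm pair. A private noise is nearly optimal for all convex losses if and only if each of its one-dimensional marginals is nearly as small as the scalar CND.

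**Organization** Section 2 fixes notation and defines $\kappa$. Section 3 gives the marginal criterion and a general construction of $f$-DP noise. Section 4 computes $\kappa$, and Section 5 discusses what remains open. The Appendix contains complete proofs.

**Related Work** The geometric mechanism is universally optimal for a count under pure DP [Ghosh et al., 2012], but exact universal optimality fails for sums and histograms [Brenner and Nissim, 2014]. Multivariate optimality results usually fix a loss and tailor the noise to it [Hardt and Talwar, 2010; Bhaskara et al., 2012; Nikolov and Tang, 2023]. Wei et al. [2026] prove asymptotic optimality of Gaussian noise for mean squared error when $\delta$ is small. The optimal $\ell_\infty$ error under $(\epsilon,\delta)$-DP is due to Steinke and Ullman [2016], Ghazi et al. [2021] and Dagan and Kur [2022].

Our comparison theorem extends the subgaussian comparison theorem of Talagrand [1987], in the convex-order form of van Handel [2025]. The closest earlier result is that of Pathak and Zhivotovskiy [2026b], who prove the majorizing measure lower bound for laws whose translates have quadratically bounded Kullback–Leibler divergence. The special case of GDP with Euclidean sensitivity is close to their result, and we do not regard it as our contribution. For general $f$ these divergences may be infinite, and for general norms there is no inner product. Our proof adapts the area identities of Zadik [2026] and Pathak and Zhivotovskiy [2026a], whose version for an estimator with a prescribed law appears in [IE, 2026].

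Our lower bounds use tracing attacks [Dwork et al., 2015], amplified by group privacy as in Steinke and Ullman [2016]. They also use rearrangement in the manner of Szarek and Voiculescu [1996].

## 2 Differential privacy basics

We orient tradeoff functions as in Awan and Dong [2022]:

$$T(P,Q)(\alpha)=\inf\{\mathbb E_Q\psi:\ \mathbb E_P\psi\ge\alpha,\ 0\le\psi\le1\}.$$

Such a function is convex, continuous, non-decreasing, and at most $\alpha$. It is *symmetric* if $T(P,Q)=T(Q,P)$, and *nontrivial* if it is not the identity. A mechanism $\mathcal M$ is *$f$-DP* if $T(\mathcal M(D),\mathcal M(D'))\ge f$ for all adjacent $D,D'$. Taking $f=G_\mu=T(N(0,1),N(\mu,1))$ gives $\mu$-GDP.

Throughout, $f$ is symmetric and nontrivial, and $c_f$ solves $f(1-c_f)=c_f$. The total variation allowed by $f$ is $\max_\alpha(\alpha-f(\alpha))=1-2c_f$ [Awan and Ramasethu, 2023, Lemma 2].

**Standing assumption.** We fix $c_0\in(0,1/4]$ and assume $c_f\ge c_0$. The constants in $\lesssim$, $\asymp$ and $C$ depend only on $c_0$. For example, $c_0=1/4$ covers $\mu$-GDP with $\mu\le1.3$, and $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $\delta\le0.07$.

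We write $\|\cdot\|$ for the sensitivity norm on $\mathbb R^d$, $K$ for its unit ball, and $\|\cdot\|_*$ for its dual. We write $|x|_s$ for the $\ell_s$ norm, $s'$ for the conjugate exponent, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$ for a scalar random variable.

**Definition 2.1.** A *private noise* is an integrable random vector $N$, symmetric about zero, with $T(N,N+v)\ge f$ whenever $\|v\|\le1$.

Let $(V,\psi)$ be a random shift and a random test, independent of $N$, with $\|V\|\le k$ for an integer $k$. Group privacy and Jensen's inequality give

$$\mathbb E\psi(N)\ge f^{\circ k}\big(\mathbb E\psi(N+V)\big).\tag{1}$$

### 2.1 Canonical noise distributions

Put $a_0=1-c_f$ and $a_{k+1}=f(a_k)$. A scalar CND $Z$ for $f$ is a private noise on $\mathbb R$, and it satisfies $P(Z>k-1/2)=a_k$ [Awan and Vadhan, 2023]. We need no other property of it. For $p>0$ define

$$q(p)=\min\{k\ge1:\ a_k\le a_0e^{-p}\}.$$

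This is the smallest group that can shrink a probability of $a_0$ by the factor $e^{-p}$. Lemma A.1 shows that $q(p)\asymp\|Z\|_p$ for $p\ge1$. We compare a scalar $Y$ and a random vector $M$ with the CND through

$$[Y]=\sup_{p\ge1}\frac{\|Y\|_p}{q(p)},\qquad \nu(M)=\sup_{\|\theta\|_*\le1}\big[\langle M,\theta\rangle\big].$$

### 2.2 Universal optimality

Write $M\preceq N$ if $\mathbb Eh(M)\le\mathbb Eh(N)$ for every convex $h:\mathbb R^d\to\mathbb R$.

**Definition 2.2.** The *universality factor* of a private noise $N$ is

$$\kappa(N)=\inf\{\kappa>0:\ N/\kappa\preceq N'\text{ for every private noise }N'\}.$$

We set $\kappa(f,\|\cdot\|)=\inf_N\kappa(N)$, which is at least $1$.

The competitor $N'$ may be tailored to the loss. Allowing non-additive competitors does not help in the worst case.

**Proposition 2.3.** *Let databases be finite multisets in $K$, adjacent when one is obtained from the other by adding a record, and let $S(D)$ be the sum of the records. Let $\mathcal M$ be $f$-DP, and let $h$ be even, convex and coercive. If $\sup_D\mathbb Eh(\mathcal M(D)-S(D))$ is finite, then it is at least $\mathbb Eh(N')$ for some private noise $N'$.*

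## 3 Reduction to one-dimensional marginals

Section 3.1 gives a lower bound that holds for every private noise. Section 3.2 constructs private noise for any $f$, and Section 3.3 combines the two.

### 3.1 A comparison theorem

Each marginal of a private noise is at least as large as the scalar CND, up to a constant. In general, a comparison of marginals says little about convex functions of the whole vector. For private noise it suffices.

**Theorem 3.1.** *Let $N$ be a private noise, and let $M$ be any symmetric random vector with $\nu(M)\le1$. Then $M\preceq CN$.*

*Proof Sketch.* Let $X$ be the slope of the loss at $M$. We pass $X$ through a chain of channels, each of which preserves its law and adds a copy of $N$ to a shift of size $2^j$. By group privacy, the output of that channel moves the conditional mean of $M$ by only $O(2^j)$. The shifts are chosen so that the correlation lost along the chain telescopes. ∎

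### 3.2 A construction for any tradeoff function

Let $\Lambda(k)=\log(a_0/a_k)\in[0,\infty]$. Extend $\Lambda$ linearly between integers, with value $\infty$ on $(k-1,k]$ if $a_k=0$, and by zero on $(-\infty,0]$.

**Proposition 3.2.** *Let $N_0$ be integrable with an even density $g=e^{-\phi}$, where $\phi$ is Lipschitz and*

$$\big\|\langle\nabla\phi(N_0),v\rangle\big\|_r\le\frac{r}{144\,q(r)}\qquad\text{for all }r\ge1,\ \|v\|\le1.\tag{2}$$

*Let $B=-B$ be closed with $P(N_0\in B)\ge1/2$, and let $\rho(x)$ be the $\|\cdot\|$-distance from $x$ to $B$. Let $N$ have density proportional to $gw$, where*

$$w(x)=\int_{\rho(x)/100-1}^{\rho(x)/100}e^{-2\Lambda(t)}\,dt.$$

*Then $N$ is a private noise, its density is at most $2g$, and $[\rho(N)]\lesssim1$.*

To sample $N$, draw $N_0$ and accept it with probability $w(N_0)$. This takes at most two trials on average. The rejection step gives the distance to $B$ the tails of the scalar CND.

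### 3.3 The marginal criterion

**Theorem 3.3.** *For every norm and every private noise $N$, we have $\kappa(N)\asymp\nu(N)$.*

*Proof Sketch.* The upper bound is Theorem 3.1. For the lower bound, Proposition 3.2 supplies a competitor that matches the scalar CND in any chosen direction. ∎

## 4 The universality factor

We first treat $\ell_s$ sensitivity, where the answer is explicit, and then general norms.

### 4.1 Optimal noise for $\ell_s$ sensitivity

**Theorem 4.1.** *Let $1\le s\le\infty$, $u=\max\{1/s,1/2\}$ and $l=\min\{1/s,1/2\}$. Put $R=\sup_{1\le r\le d}q(r)(d/r)^u$. Then*

$$\kappa(f,\ell_s^d)\asymp\frac{R}{\inf_{1\le p\le d}q(p)(d/p)^l}.$$

*This order is attained by the noise of Proposition 3.2, with a sufficiently large absolute constant $A$ and the following choices.*

1. *For $s\le4$, take $g(x)\propto\exp(-d|x|_s/(AR))$ and $B=\{|x|_s\le2AR\}$.*
2. *For $s>4$, take $g(x)\propto\exp\big(-\sigma^{-1}\sum_i(d/i)^{1/8}|x|_{(i)}\big)$ and $B=[-16\sigma,16\sigma]^d$. Here $\sigma=ARd^{-1/s}$, and $|x|_{(1)}\ge\dots\ge|x|_{(d)}$ are the sorted magnitudes.*

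*Proof Sketch.* By Theorem 3.3, only marginals matter, and we estimate them directly for the two constructions. Conversely, a tracing attack forces a constant fraction of the coordinates of any private noise to be large. A signed sum of these coordinates is a large marginal. ∎

The norm in case 2 is the sorted $\ell_1$ norm of Bogdan et al. [2015]. The idea of replacing the cube by a rounder body appears in Naor [2024].

**Example 4.2.** The CNDs for GDP, Laplace-DP and $(0,\delta)$-DP can be taken Gaussian, Laplace and uniform. For $(\epsilon,\delta)$-DP, $a_k=(e^{-k\epsilon}(a_0+\delta')-\delta')_+$ with $\delta'=\delta/(e^\epsilon-1)$. Writing $L=\log(\epsilon/\delta)$, Theorem 4.1 gives the following orders.

| Guarantee | $q(p)$ | $\kappa$ for $\ell_1$ | $\kappa$ for $\ell_2$ | $\kappa$ for $\ell_\infty$ |
|---|---|---|---|---|
| $\mu$-GDP | $\sqrt p/\mu$ | $\sqrt d$ | $1$ | $\sqrt d$ |
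| Pure DP, Laplace-DP | $p/\epsilon$ | $\sqrt d$ | $\sqrt d$ | $d$ |
| $(0,\delta)$-DP | $1/\delta$ | $d$ | $\sqrt d$ | $\sqrt d$ |
| $(\epsilon,\delta)$-DP, $1\le L\le d$ | $\min\{p,L\}/\epsilon$ | $\sqrt d+d/L$ | $\sqrt L+\sqrt{d/L}$ | $\sqrt{dL}$ |

The cases $L>d$ and $L<1$ behave like the second and third rows, respectively. The i.i.d. Laplace mechanism and the $\ell_\infty$-mechanism, which are the two CNDs for Laplace-DP in Awan and Dong [2022], have $\nu\lesssim\sqrt d$ and $\nu\lesssim d$. Both therefore have the best possible order.

**Remark 4.3.** The proof also shows that $\inf_N\mathbb E|N|_s\asymp R$ for every $f$. For $s=\infty$ this recovers the known orders $d/\epsilon$ and $\sqrt{dL}/\epsilon$.

### 4.2 Arbitrary sensitivity norms

Let $\mathrm{BM}$ be the Banach–Mazur distance from $\|\cdot\|$ to $\ell_2^d$. This is the least $b$ such that $|Ux|_2\le\|x\|\le b|Ux|_2$ for some linear map $U$. Its analogue for tradeoff functions is

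$$\Gamma_d(f)=\frac{\sup_{1\le p\le d}\,q(p)/\sqrt p}{\inf_{1\le p\le d}\,q(p)/\sqrt p}.$$

**Theorem 4.4.** *For every norm on $\mathbb R^d$,*

$$\max\{\mathrm{BM},\Gamma_d(f)\}\lesssim\kappa(f,\|\cdot\|)\lesssim\mathrm{BM}\cdot\Gamma_d(f).$$

*Proof Sketch.* The covariance of $N$ defines a Euclidean norm within a factor $C\nu(N)$ of $\|\cdot\|_*$. To obtain $\Gamma_d(f)$, we use rearrangement to transfer a Euclidean tracing attack to any norm, and then compare strong and weak moments. ∎

Thus $\kappa(G_\mu,\|\cdot\|)\asymp\mathrm{BM}$ and $\kappa(f,\ell_2^d)\asymp\Gamma_d(f)$. Both ends of Theorem 4.4 occur under pure DP, where $\Gamma_d\asymp\sqrt d$: the lower end for $\ell_1$ and the upper end for $\ell_\infty$.

### 4.3 No dimension-free factor beyond GDP

**Corollary 4.5.** *Fix $f$, and a norm on $\mathbb R^d$ for each $d$. The universality factors are bounded in $d$ if and only if the distances $\mathrm{BM}$ are bounded and $G_{\mu_1}\le f\le G_{\mu_2}$ for some $\mu_1,\mu_2>0$.*

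For the classical definitions the failure is polynomial. By Example 4.2 and Theorem 4.4, every norm has $\kappa\gtrsim\sqrt d$ under pure DP, and $\kappa\gtrsim d^{1/4}$ under $(\epsilon,\delta)$-DP, however $\delta$ depends on $d$.

## 5 Discussion

The scalar CND governs the multivariate problem. A noise serves all convex losses precisely to the extent that its marginals resemble the CND, and in high dimension they can all do so only for Gaussian-like guarantees and Euclidean-like norms.

Three questions remain. First, for a general norm and a non-Gaussian $f$, Theorem 3.3 identifies $\kappa$ with $\inf_N\nu(N)$ up to constants, but we have a closed form only for $\ell_s$. Second, our constants are not optimized and deteriorate as $c_f\to0$, so the very low privacy regime is not covered. Third, convex losses include high moments. The bound $\sqrt d$ for pure DP is already witnessed by quadratic losses, but our proof of the term $\sqrt{d/L}$ uses moments of order $d$. The factor may be smaller if only expected norms are allowed.

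## References

J. Awan and J. Dong. Log-concave and multivariate canonical noise distributions for differential privacy. arXiv:2206.04572, 2022.

J. Awan and A. Ramasethu. Optimizing noise for $f$-differential privacy via anti-concentration and stochastic dominance. arXiv:2308.08343, 2023.

J. Awan and S. Vadhan. Canonical noise distributions and private hypothesis tests. *Ann. Statist.*, 2023.

A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. Unconditional differentially private mechanisms for linear queries. *STOC*, 2012.

M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. Candès. SLOPE: adaptive variable selection via convex optimization. *Ann. Appl. Stat.*, 2015.

H. Brenner and K. Nissim. Impossibility of differentially private universally optimal mechanisms. *SIAM J. Comput.*, 2014.

Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. *COLT*, 2022.

J. Dong, A. Roth, and W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B*, 2022.

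C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

B. Ghazi, R. Kumar, and P. Manurangsi. On avoiding the union bound when answering multiple differentially private queries. *COLT*, 2021.

A. Ghosh, T. Roughgarden, and M. Sundararajan. Universally utility-maximizing privacy mechanisms. *SIAM J. Comput.*, 2012.

M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[IE] Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552, 2026.

R. Latała and P. Nayar. Hadamard products and moments of random vectors. *Adv. Math.*, 2020.

E. Lieb and M. Loss. *Analysis*, second edition. AMS, 2001.

A. Naor. Extension, separation and isomorphic reverse isoperimetry. *Mem. Eur. Math. Soc.*, 2024.

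A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850, 2023.

R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026a.

R. Pathak and N. Zhivotovskiy. A remark on the majorizing measures theorem for general processes. arXiv:2606.03973, 2026b.

G. Schechtman and J. Zinn. On the volume of the intersection of two $L_p^n$ balls. *Proc. Amer. Math. Soc.*, 1990.

T. Steinke and J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.

S. Szarek and D. Voiculescu. Volumes of restricted Minkowski sums and the free analogue of the entropy power inequality. *Comm. Math. Phys.*, 1996.

M. Talagrand. Regularity of Gaussian processes. *Acta Math.*, 1987.

R. van Handel. On the subgaussian comparison theorem. arXiv:2512.18588, 2025.

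Y. Wei, A. Bienstock, and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.

I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

## A Appendix

### A.1 Properties of the scalar CND

For $k\ge1$ with $a_k>0$, let $\epsilon_k=\log(a_{k-1}/a_k)$. Put $r_0=1024\log(4/c_0)$.

**Lemma A.1.**

(a) *The $\epsilon_k$ are positive and non-decreasing, and $a_{k-1}-a_k$ is non-increasing. The function $q$ is non-decreasing and subadditive, so $q(\lambda p)\le2\lambda q(p)$ for $\lambda\ge1$. Also $1/q(1)\le2\epsilon_1$, and $q(\Lambda(k))=k$ when $k\ge1$ and $a_k>0$.*

(b) *If $N$ is private and $\|\theta\|_*=1$, then $P(\langle N,\theta\rangle\ge k/2)\ge a_k$ for $k\ge1$. For $p\ge1$, we have $\|\langle N,\theta\rangle\|_p\gtrsim q(p)\asymp\|Z\|_p$.*

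(c) *If $[Y]\le1$ and $k\ge q(1)$, then $P(|Y|>ek)\le2a_k$.*

(d) *Let $t>0$ and $r\ge r_0$. If $T\ge f^{\circ\lceil t\rceil}$ and $T(1-c_0)\le e^{-r/512}$, then $t\ge q(r)/2048$.*

(e) *Let $T_1,T_2$ be symmetric tradeoff functions with $T_1\ge T_2$ on $[0,a_0]$ and $T_1(a_0)\ge a_1$. Then $T_1\ge T_2$ everywhere.*

*Proof.* (a) The ratio $f(\alpha)/\alpha$ is non-decreasing and $a_1<a_0$. The concave function $\alpha-f(\alpha)$ is maximized at $a_0$. These facts give the first sentence. So $\Lambda$ is superadditive and strictly increasing while finite, which gives the subadditivity of $q$ and $q(\Lambda(k))=k$. Finally,

$$a_0(1-1/e)\le a_0-a_{q(1)}\le q(1)(a_0-a_1)\le q(1)a_0\epsilon_1.$$

(b) Let $Y=\langle N,\theta\rangle$. Shifting by a unit vector on which $\theta$ equals $-1$ gives $P(Y\ge t+1)\ge f(P(Y\ge t))$. By symmetry, $\beta=P(Y\ge1/2)$ satisfies $\beta\ge f(1-\beta)$, so $\beta\ge a_1$. Induction gives $P(Y\ge k-1/2)\ge a_k$.

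For $k=\max\{1,q(p)-1\}$ we have $k\ge q(p)/2$ and $a_k\ge c_0e^{-p}$. Thus $\|Y\|_p\gtrsim q(p)$, and likewise for $Z$. Conversely, $P(|Z|>jq(p))\le2e^{-jp}$ for integers $j\ge1$, which gives $\|Z\|_p\lesssim q(p)$.

(c) If $a_k>0$, Markov's inequality with $p=\Lambda(k)\ge1$ gives the bound $a_k/a_0\le2a_k$. If $a_k=0$, then $q\le k$ everywhere, so $|Y|\le k$ almost surely.

(d) Let $k=\lceil t\rceil$. Since $1-c_0\ge a_0$, we have $a_k\le e^{-r/512}<c_0e^{-r/1024}$. Hence $k\ge2$ and $k\ge q(r/1024)\ge q(r)/1024$. Now use $t\ge k/2$.

(e) For symmetric $T$, replacing a test $\psi$ by $1-\psi$ shows that $\beta\ge T(\alpha)$ if and only if $1-\alpha\ge T(1-\beta)$. Let $\alpha>a_0$ and $\beta=T_1(\alpha)\ge a_1$. Then $1-\beta\le a_0$, so $1-\alpha\ge T_1(1-\beta)\ge T_2(1-\beta)$. Hence $\beta\ge T_2(\alpha)$. ∎

### A.2 Proof of the comparison theorem

We first treat vectors whose norm is no larger than the CND.

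**Lemma A.2.** *If $\mathbb EV=0$ and $[\|V\|]\le1$, then $V\preceq CN$ for every private noise $N$.*

*Proof.* Put $C_1=\max\{1/c_0,2e\}$. For $t>0$ and $\|\theta\|_*=1$ we claim

$$P(\|V\|>4et)\le C_1P(\langle N,\theta\rangle\ge t).\tag{3}$$

With $k=\lceil2t\rceil$, the right side is at least $C_1a_k$ by Lemma A.1(b). If $k=1$ or $k<q(1)$, then $C_1a_k\ge1$. Otherwise $k\le4t$, and Lemma A.1(c) gives (3).

Let $h$ be convex. Subtracting an affine function, assume $h\ge0=h(0)$. Let $H(t)=\max_{\|x\|\le t}h(x)$, which is convex and non-decreasing. If $H(t)>0$, take a subgradient $\theta\ne0$ of $h$ at a maximizer. Then $h\ge H(t)$ on the halfspace $\{\langle y,\theta\rangle\ge t\|\theta\|_*\}$.

By (3), $P(\|V\|>4et)\le C_1P(h(N)\ge H(t))$. Integrating against $H'(t)\,dt$ gives $\mathbb Eh(V/4e)\le C_1\mathbb Eh(N)$. Finally, $h(x/C_1)\le h(x)/C_1$ by convexity. ∎

The next lemma bounds how far a private observation can move the conditional mean of $M$.

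**Lemma A.3.** *Let $M$ be symmetric with $\nu(M)\le1$, and let the private noise $N$ be independent of $(M,V)$. If $X$ is a finitely valued function of $V+N$, then*

$$\big[\|\mathbb E(M\mid X)\|\big]\lesssim[\|V\|]+1.$$

*Proof.* Choose a unit dual vector norming $\mathbb E(M\mid X)$, as a function of $X$, and write it as $\theta(V+N)$. Put $\xi=\langle M,\theta(V+N)\rangle$. Then $\|\mathbb E(M\mid X)\|=\mathbb E(\xi\mid X)$, so it suffices to bound $[\xi_+]$.

For an integer $k\ge q(1)$, let $\beta=P(\xi>2ek,\ \|V\|\le k)$. By (1), independence, symmetry and Lemma A.1(c),

$$f^{\circ k}(\beta)\le P(\langle M,\theta(N)\rangle>2ek)\le a_{2k}=f^{\circ k}(a_k).$$

If $a_{2k}>0$, this gives $\beta\le a_k$, because $f^{\circ k}$ is strictly increasing where it is positive. If $a_{2k}=0$, then $q\le2k$, so $\|M\|\le2k$ almost surely and $\beta=0$. Taking $k=\lceil t\rceil$ yields

$$P(\xi>4et)\le P(\|V\|>t)+P(Z+1/2>t)\qquad\text{for }t\ge q(1).$$

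Integrating gives $\|\xi_+\|_p\le4e\big(q(1)+[\|V\|]\,q(p)+\|Z\|_p+1/2\big)$. Lemma A.1(b) finishes the proof. ∎

**Proof of Theorem 3.1.** *Step 1: reduction.* By monotone convergence, it suffices to treat $h(z)=\max_y\{\langle z,y\rangle-b(y)\}$ with finitely many slopes $y$. Such an $h$ is Lipschitz. We may therefore add a vanishing independent Gaussian to $N$, which preserves privacy, and assume that $N$ has a density.

Let $X$ be any finitely valued random vector defined jointly with $M$. Let $\pi$ be its law and $\mathcal T$ its support. Take $N$ independent of $X$. For $v:\mathcal T\to\mathbb R^d$ and $b:\mathcal T\to\mathbb R$, define

$$\Psi(v,b)=\mathbb E\max_{y\in\mathcal T}\big\{\langle v(X)+N,\,y-X\rangle-b(y)+b(X)\big\},\qquad W=\inf_b\Psi(0,b).$$

We will show that

$$\mathbb E\langle M,X\rangle\le CW.\tag{4}$$

This suffices. Indeed, taking $X$ to be the maximizing slope of $h$ at $M/C$ gives

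$$\mathbb Eh(M/C)=\mathbb E\langle M,X\rangle/C-\mathbb Eb(X)\le\Psi(0,b)-\mathbb Eb(X)\le\mathbb Eh(N).$$

*Step 2: channels preserving $\pi$.* The function $\Psi$ is convex and nonnegative. It is differentiable, because the maximizer is almost surely unique. Give the maps $v$ the norm $[v]=[\|v(X)\|]$.

For $j\ge0$, let $(v_j,b_j)$ minimize $\Psi$ subject to $[v]\le2^j$, with minimum $\Psi_j$. A minimizer exists. Indeed, $\Psi$ is unchanged by adding a constant to $b$, and for bounded $v$ it is at least $\mathbb Eb(X)-\min b$ minus a constant. Put

$$\tau_j(z)=\arg\max_{y\in\mathcal T}\{\langle z,y\rangle-b_j(y)\},\qquad X'=\tau_j(v_j(X)+N).$$

The derivative of $\Psi$ in $b(y)$ is $\pi(y)-P(X'=y)$, so $X'\sim\pi$. The derivative in $v$ is $-\ell_j$, where $\ell_j(m)=\mathbb E\langle m(X),X-X'\rangle$. Let $\Delta_j=\sup_{[m]\le1}\ell_j(m)$. Optimality of $v_j$ gives $\ell_j(v_j)=2^j\Delta_j$.

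By convexity, every $(v,b)$ with $[v]\le2^{j-1}$ satisfies

$$\Psi(v,b)\ge\Psi_j-\ell_j(v-v_j)\ge\Psi_j+2^{j-1}\Delta_j.$$

Setting $\Psi_{-1}=W$, we get $\Psi_{j-1}-\Psi_j\ge2^{j-1}\Delta_j$. Hence

$$\sum_{j\ge0}2^j\Delta_j\le2W.\tag{5}$$

*Step 3: chaining.* Let $N_0,\dots,N_n$ be independent copies of $N$, independent of $(M,X)$. Set

$$X_{n+1}=X,\qquad X_j=\tau_j(v_j(X_{j+1})+N_j),\qquad m_j(x)=\mathbb E(M\mid X_j=x).$$

Every $X_j$ has law $\pi$. Lemma A.3 gives $[m_j]\lesssim2^j$ for $0\le j\le n$. The same bound holds for $j=n+1$ once $n$ is large, since $m_{n+1}$ does not depend on $n$. As $M$ and $X_j$ are independent given $X_{j+1}$,

$$\mathbb E\langle M,X_{j+1}-X_j\rangle=\ell_j(m_{j+1})\lesssim2^j\Delta_j.$$

By (5), $\mathbb E\langle M,X-X_0\rangle\lesssim W$.

It remains to bound $\mathbb E\langle M,X_0\rangle=\mathbb E\langle V,X_0\rangle$, where $V=m_0(X_0)$. Lemma A.2 gives $V/C\preceq N$. So for every $b$,

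$$\mathbb E\langle V/C,X_0\rangle\le\mathbb E\max_{y\in\mathcal T}\{\langle V/C,y\rangle-b(y)\}+\mathbb Eb(X)\le\Psi(0,b).$$

Taking the infimum over $b$ completes the proof of (4). ∎

### A.3 Proofs for Sections 2 and 3

**Proof of Proposition 2.3.** This is the usual averaging argument; see Bhaskara et al. [2012]. Let $x_1,x_2,\dots$ be dense in $K$. Let $D_n$ contain $x_1,\dots,x_n$ with independent multiplicities uniform on $\{1,\dots,n\}$, and put $E_n=\mathcal M(D_n)-S(D_n)$. By coercivity, a subsequence converges in law to some $E$. Then $\mathbb Eh(E)$ is at most the given supremum, and $E$ is integrable.

For $i\le n$, adding $x_i$ changes the law of $D_n$ by $1/n$ in total variation. Privacy and Jensen's inequality therefore give $\mathbb E\psi(E_n+x_i)+1/n\ge f(\mathbb E\psi(E_n))$. For continuous $\psi$, this passes to the limit and then extends to all shifts in $K$. Approximation in $L_1$ extends it to all tests. Multiplying $E$ by an independent random sign preserves both privacy and the expected loss. ∎

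**Proof of Proposition 3.2.** Put $\eta=1/100$, $\omega=e^{-2\Lambda}$ and $z=\int gw$. Since $w=1$ on $B$, we have $z\ge1/2$, which gives the density bound. Also $P(\eta\rho(N)>jq(p)+1)\le2e^{-2jp}$, so $[\rho(N)]\lesssim1$.

Fix $\|v\|\le1$ and let $T=T(N,N+v)$, which is symmetric. It suffices to prove

$$T(a_k)\ge a_ke^{-\epsilon_k}\qquad\text{whenever }k\ge1\text{ and }a_k>0.\tag{6}$$

Indeed, (6) gives $T(\alpha)/\alpha\ge e^{-\epsilon_k}\ge f(\alpha)/\alpha$ on $[a_k,a_{k-1}]$. If $a_k=0$, then $f$ vanishes on that interval. So $T\ge f$ on $[0,a_0]$, and Lemma A.1(e) applies.

Write $\epsilon=\epsilon_k$, and let $\mathbb E\psi(N)\ge a_k$. Define

$$\beta(t)=\int\psi(y)\,w(y-v)\,g(y-tv)\,dy,$$

so that $\beta(1)=z\,\mathbb E\psi(N+v)$. We bound the effects of shifting $w$ and $g$ in turn.

*Shifting $w$.* Let $\omega_k(t)=\omega(\max\{t,k\})$. Since $\Lambda$ is $\epsilon$-Lipschitz on $(-\infty,k]$,

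$$\omega(t+\eta)\ge e^{-2\eta\epsilon}\omega(t)-\big(\omega_k(t)-\omega_k(t+\eta)\big)\qquad\text{for all }t.$$

Integrate over a unit interval and use $\rho(y-v)\le\rho(y)+1$. This gives $w(y-v)\ge e^{-2\eta\epsilon}w(y)-\eta J$, where $J=\sup_t(\omega_k(t)-\omega_k(t+1))$.

For $j\ge k$, Lemma A.1(a) gives $a_j-a_{j+1}\le a_k\min\{1,e^\epsilon-1\}\le2a_k\epsilon$. Since $a_k/a_0\le e^{-\epsilon}$ and $a_0\ge1/2$,

$$J\le2\sup_{j\ge k}\frac{a_j^2-a_{j+1}^2}{a_0^2}\le16\,a_k\epsilon e^{-\epsilon}.$$

Therefore

$$\beta(0)\ge za_k\big(e^{-\epsilon/50}-0.32\,\epsilon e^{-\epsilon}\big)\ge za_ke^{-\epsilon/2}.$$

*Shifting $g$.* Let $r=\max\{1,\Lambda(k)\}$. Lemma A.1(a) gives $r/q(r)\le2\epsilon$. Also $\beta(0)\ge e^{-3r/2}/4$, so $\beta(0)^{1/r}\ge1/18$.

Hölder's inequality gives $|\beta'|\le\beta^{1-1/r}\|\langle\nabla\phi(N_0),v\rangle\|_r$. By (2), $|(\beta^{1/r})'|\le1/(144q(r))$. Hence

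$$\beta(1)\ge\beta(0)\Big(1-\frac1{8q(r)}\Big)^r\ge\beta(0)e^{-r/(4q(r))}\ge za_ke^{-\epsilon}.$$

This proves (6). ∎

**Proof of Theorem 3.3.** If $\nu(N)<\infty$, Theorem 3.1 with $M=N/\nu(N)$ gives $\kappa(N)\lesssim\nu(N)$.

Conversely, fix $\|\theta\|_*=1$ and choose $v$ with $\|v\|=\langle v,\theta\rangle=1$. Let $\sigma=864q(1)$, and take

$$\phi(x)=\sigma^{-1}\big(|\langle x,\theta\rangle|+\|x-\langle x,\theta\rangle v\|\big)+\text{const}.$$

This function is $3/\sigma$-Lipschitz, so (2) follows from $q(r)\le2rq(1)$. The marginal $\langle N_0,\theta\rangle$ is Laplace with scale $\sigma$. Proposition 3.2 with $B=\{|\langle x,\theta\rangle|\le\sigma\}$ gives a private noise $N'$ with $[\langle N',\theta\rangle]\lesssim1$. Comparing $N$ with $N'$ under the losses $|\langle x,\theta\rangle|^p$ shows that $\nu(N)\lesssim\kappa(N)$. ∎

### A.4 Proofs for Section 4

Below, $\zeta_1,\dots,\zeta_d$ are independent uniform signs, independent of everything else. The next estimate is standard, and we include its proof for completeness.

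**Lemma A.4.** *Let $1\le s\le4$, let $\gamma_1,\dots,\gamma_d$ be i.i.d. $\mathrm{Gamma}(1/s,1)$, and let $\Sigma$ be their sum. For $1\le t\le\infty$, put $U_t=(\zeta_i(\gamma_i/\Sigma)^{1/t})_i$. If $|\theta|_{t'}\le1$ and $p\ge1$, then with an absolute constant,*

$$\|\langle U_t,\theta\rangle\|_p\lesssim\min\{1,p/d\}^{\min\{1/t,1/2\}}.$$

*Proof.* Since $|U_t|_t=1$, we may assume $p\le d$. The sum $\Sigma$ is independent of $U_t$, and $\mathbb E\Sigma^{1/t}\gtrsim d^{1/t}$ by the Paley–Zygmund inequality. So it suffices to bound $d^{-1/t}\|\sum_i\theta_i\zeta_i\gamma_i^{1/t}\|_p$.

Let $I$ index the $\lceil p\rceil$ largest $|\theta_i|$. The sum over $I$ is at most $(\sum_I\gamma_i)^{1/t}$ in absolute value, and this has $L_p$ norm $\lesssim p^{1/t}$. Off $I$ we have $|\theta_i|\le p^{-1/t'}$.

If $t\ge2$, the variables $\zeta_i\gamma_i^{1/t}$ are uniformly subgaussian. The remaining sum then has $L_p$ norm $\lesssim\sqrt p\,|\theta_{I^c}|_2\le p^{1/t}$.

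If $t\le2$, they are uniformly subexponential. Bernstein's inequality then bounds the norm by a constant times

$$\sqrt p\,|\theta|_2+p\,|\theta_{I^c}|_\infty\le\sqrt p\,d^{1/t-1/2}+p^{1/t}\le2d^{1/t}\sqrt{p/d}.\qquad∎$$

**Proof of Theorem 4.1.** By Theorem 3.3, we may replace $\kappa(N)$ by $\nu(N)$.

*Upper bound.* For both constructions we show that, for $|v|_s\le1$ and $|\theta|_{s'}\le1$,

$$\|\langle\nabla\phi(N_0),v\rangle\|_r\lesssim\frac d{AR}\min\{1,r/d\}^{1-u},\tag{7}$$

$$\|\langle N,\theta\rangle\|_p\lesssim R\min\{1,p/d\}^l+q(p).\tag{8}$$

The right side of (7) is at most $2r/(Aq(r))$. This follows from the definition of $R$ when $r\le d$, and from $R\ge q(d)$ and subadditivity when $r>d$. So (2) holds for a large absolute $A$. Then (8) gives the claimed bound on $\nu(N)$, because the claimed expression is at least $R/q(d)\ge1$.

In case 1, $N_0$ is distributed as $(AR/d)\,\gamma\,U_s$ with an independent $\gamma\sim\mathrm{Gamma}(d,1)$ [Schechtman and Zinn, 1990]. Moreover $\nabla\phi(N_0)=dU_{s'}/(AR)$. Lemma A.4 gives (7), and Markov's inequality gives $P(N_0\in B)\ge1/2$. For $p\le d$, (8) follows from Lemma A.4, the density bound, and $\|\gamma\|_p\lesssim d$. For $p>d$, use $|N|_s\le2AR+\rho(N)$.

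In case 2, put $b_i=(d/i)^{1/8}$, so that $|b|_4^4\le2d$. The vector $\sigma\nabla\phi(N_0)$ is a random permutation of $b$ with independent signs. Let $1/t=1/2-1/s$, so that $t\le4$. The entrywise product of $v$ with any permutation of $b$ has Euclidean norm at most $|b|_t\le2d^{1/t}$. The Khintchine and Cauchy–Schwarz inequalities bound the left side of (7) by $2\sigma^{-1}d^{1/t}\sqrt{\min\{r,d\}}$. This proves (7).

The gaps $|N_0|_{(j)}-|N_0|_{(j+1)}$, with $|N_0|_{(d+1)}=0$, are independent exponentials with rates $\sigma^{-1}\sum_{i\le j}b_i\ge jb_j/\sigma$. Hence

$$\mathbb E|N_0|_\infty\le\sigma d^{-1/8}\sum_{j\le d}j^{-7/8}\le8\sigma,$$

and $P(N_0\in B)\ge1/2$. Let $\bar N$ be $N$ clipped coordinatewise to $B$, so that $|N-\bar N|_s=\rho(N)$. The law of $\bar N$ is invariant under sign changes. With $I$ indexing the $\min\{\lceil p\rceil,d\}$ largest $|\theta_i|$,

$$\|\langle\bar N,\theta\rangle\|_p\le16\sigma\big(|\theta_I|_1+\sqrt p\,|\theta_{I^c}|_2\big)\lesssim\sigma\min\{p,d\}^{1/s}.$$

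Together with $[\rho(N)]\lesssim1$, this proves (8).

*Lower bound.* If $d<r_0$, the claimed expression is $\lesssim1$ and there is nothing to prove. Otherwise, restricting the supremum in $R$ to $r\ge r_0$ changes it only by a constant. Let $N$ be private. Fix $r\in[r_0,d]$ and an integer $n\in[r,d]$, and put

$$\lambda=\frac{q(r)\,n^{1/2-1/s}}{4096\sqrt r},\qquad\eta=\lambda\sqrt{r/n}\le\lambda.$$

We claim that every set $I$ of $n$ coordinates satisfies

$$\frac1n\sum_{i\in I}P(|N_i|>\lambda)>\frac{c_0}4.\tag{9}$$

Suppose not. Let $V=\eta\sum_I\zeta_ie_i$ and $H(y)=\sum_I\zeta_i\bar y_i$, where $\bar y_i$ is $y_i$ clipped to $[-2\lambda,2\lambda]$. By Hoeffding's inequality, each of the events $\pm H(N)\ge\eta n/4$ has probability at most $e^{-r/128}\le c_0/4$.

Each term of $H(N+V)-H(N)$ is nonnegative, and equals $\eta$ when $|N_i|\le\lambda$. By Markov's inequality, this difference is at least $\eta n/2$ with probability at least $1-c_0/2$.

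So the event $\{H\ge\eta n/4\}$ has probability at least $1-c_0$ at $N+V$, and at most $e^{-r/128}$ at $N$. By (1) and Lemma A.1(d), $|V|_s\ge q(r)/2048$. But $|V|_s=q(r)/4096$. This contradiction proves (9).

Now fix $p\in[1,d]$ and an integer $m\in[p,d]$. By averaging (9), some set $J$ of $m$ coordinates has mean exceedance probability above $c_0/4$. So with probability at least $c_0/8$, at least $c_0m/8$ of these coordinates exceed $\lambda$ in magnitude.

The contraction principle and the binomial estimate $\|\zeta_1+\dots+\zeta_k\|_p\asymp\sqrt{k\min\{p,k\}}$ give $\|\sum_J\zeta_iN_i\|_p\gtrsim\lambda\sqrt{mp}$. Some fixed choice of signs also satisfies this bound, and its dual norm is $m^{1-1/s}$. Therefore

$$\nu(N)\gtrsim\frac{q(r)/\sqrt r}{q(p)/\sqrt p}\Big(\frac nm\Big)^{1/2-1/s}.$$

Take $(n,m)=(d,\lceil p\rceil)$ if $s\ge2$, and $(n,m)=(\lceil r\rceil,d)$ if $s\le2$. This proves the theorem.

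For Remark 4.3, taking $m=d$ shows $\mathbb E|N|_s\gtrsim\lambda d^{1/s}$, and hence $\mathbb E|N|_s\gtrsim R$. Lemma A.1(b) covers $d<r_0$. Both constructions have $\mathbb E|N|_s\lesssim R$. ∎

**Proof of Theorem 4.4.** *Upper bound.* After a linear change of variables, $|x|_2\le\|x\|\le\mathrm{BM}\,|x|_2$. The noise of Theorem 4.1 for $s=2$ is then private for $\|\cdot\|$. Since $|\theta|_2\le\mathrm{BM}\,\|\theta\|_*$, it has $\nu\lesssim\mathrm{BM}\cdot\Gamma_d(f)$.

*Lower bound by $\mathrm{BM}$.* Let $N$ be private with $\nu(N)<\infty$. By Lemma A.1(b),

$$\|\theta\|_*\lesssim\|\langle N,\theta\rangle\|_2/q(2)\le\nu(N)\|\theta\|_*.$$

The middle expression is a Euclidean norm in $\theta$, so duality gives $\mathrm{BM}\lesssim\nu(N)$.

*Lower bound by $\Gamma_d(f)$.* As before, it suffices to consider $r_0\le r\le d$ in the numerator. Rescale so that $K$ has the volume of the Euclidean unit ball $B_2$. Adding a vanishing uniform noise, assume that $N$ has a density $g$. Let $N^*$ have as its density the symmetric decreasing rearrangement of $g$.

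Put $b=2\mathbb E\|N\|/c_0$ and $t=b\sqrt{r/d}$. Let $V$ and $V^*$ be uniform on $tK$ and $tB_2$, independent of the noises. Let $T=T((V,N+V),(V,N))$, and define $T^*$ in the same way from $V^*$ and $N^*$. For $\lambda>0$,

$$\min_\alpha\{T(\alpha)+\lambda(1-\alpha)\}=\mathbb E\!\int\!\min\{g(y),\lambda g(y-V)\}\,dy=\int_0^\infty\!\mathbb E\operatorname{vol}\big(\{g>x\}\cap(\{\lambda g>x\}+V)\big)\,dx.$$

Riesz's inequality [Lieb and Loss, 2001, Theorem 3.7] states that $\iint1_{E_1}(y)1_{E_2}(y-v)1_{E_3}(v)\,dy\,dv$ does not decrease when each set is replaced by the centered ball of equal volume. So the last display does not decrease on passing to $T^*$. Convex duality and (1) give $T^*\ge T\ge f^{\circ\lceil t\rceil}$.

Consider the event $\{|y|_2\le2b,\ \langle V^*,y\rangle\ge t^2/8\}$. For each fixed $y$ with $|y|_2\le2b$, the spherical cap bound gives $P(\langle V^*,y\rangle\ge t^2/8)\le e^{-r/512}$. So the event has probability at most $e^{-r/512}$ at $y=N^*$.

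At $y=N^*+V^*$, the event occurs whenever $|N^*|_2\le b$, $|V^*|_2\ge t/2$ and $\langle V^*,N^*\rangle>-t^2/8$. We have $P(|N^*|_2\le b)\ge P(\|N\|\le b)\ge1-c_0/2$. So its probability is at least

$$1-c_0/2-2^{-d}-e^{-r/512}\ge1-c_0.$$

Lemma A.1(d) gives $t\gtrsim q(r)$, that is, $\mathbb E\|N\|\gtrsim q(r)\sqrt{d/r}$.

Latała and Nayar [2020] prove that for every random vector and norm on $\mathbb R^d$, and every $p\ge2$,

$$(\mathbb E\|N\|^p)^{1/p}\le2\sqrt e\,\sqrt{(d+p)/p}\ \sup_{\|\theta\|_*\le1}\|\langle N,\theta\rangle\|_p.$$

Thus $q(r)\sqrt{d/r}\lesssim\nu(N)\,q(p)\sqrt{d/p}$ for $2\le p\le d$. Subadditivity extends this to $1\le p\le2$. Hence $\nu(N)\gtrsim\Gamma_d(f)$, and Theorem 3.3 finishes the proof. ∎

**Proof of Corollary 4.5.** In this proof, constants may depend on $f$. By Theorem 4.4, it suffices to show that $\sup_d\Gamma_d(f)<\infty$ if and only if $f$ lies between two nontrivial Gaussian tradeoff functions. The first condition says that $q(p)\asymp\sqrt p$ for $p\ge1$, or equivalently that $\Lambda(k)\asymp k^2$.

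If $G_{\mu_1}\le f\le G_{\mu_2}$, then $G_{k\mu_1}(a_0)\le a_k\le G_{k\mu_2}(a_0)$, so $\Lambda(k)\asymp k^2$.

Conversely, suppose $\Lambda(k)\asymp k^2$. For $\alpha\in[a_k,a_{k-1}]$,

$$\Lambda(k)/k\le\epsilon_k\le\log(\alpha/f(\alpha))\le\epsilon_{k+1}\le\Lambda(2k)/k.$$

Hence $\log(\alpha/f(\alpha))\asymp\sqrt{\log(1/\alpha)}$ on $(0,a_0]$.

On the same interval, $\log(\alpha/G_\mu(\alpha))$ is the integral of the normal hazard rate over $[x,x+\mu]$, where $x$ is the upper $\alpha$-quantile. It therefore lies between constant multiples of $\mu\sqrt{\log(1/\alpha)}$ and $\mu(1+\mu)\sqrt{\log(1/\alpha)}$. Taking $\mu_1$ large and $\mu_2$ small gives $G_{\mu_1}\le f\le G_{\mu_2}$ on $[0,a_0]$. Lemma A.1(e) extends both inequalities to $[0,1]$. ∎
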